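# Lower bounds for single facility location with disk-shaped demand regions under every polyhedral norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ disks of radius $R$ in $\mathbb R^d$, the single facility location problem asks for a point of least total distance to the disks. Let distances be measured by a polyhedral norm whose unit ball has $2m$ facets and $F$ faces of all dimensions. For every such norm, every $R>0$ and every $n\ge5$, we prove that finding an optimal location takes $\Omega(n\log F)$ steps, and that achieving any finite approximation factor takes $\Omega(n\log(1+m/d))$ steps. The first bound also holds for $R=0$ if $n\ge 6d$ is even. The constants are absolute, and the model is that of algebraic computation trees, deterministic or zero-error randomized. In fixed dimension and for $n\ge m^{8d+9}$, we match the bounds by an exact $O(n\log m)$ algorithm. Our main tool is an $\Omega(\log N)$ bound for testing membership in an arbitrary polyhedron with $N$ faces.

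**Keywords** 1-median · Demand regions · Polyhedral norm · Lower bound · Algebraic computation tree

## 1 Introduction

Polyhedral norms are used in location theory to model travel along prescribed directions and to approximate other distances. A unit ball with more facets gives a more accurate model, and one would like to know the computational price of this accuracy. We study this question for the problem of Berger, Grigoriev and Winokurow [3]. There, the customers are grouped into $n$ disks of a common radius $R\ge0$, and a single facility, the *center*, pays its distance to each disk.

For $R=0$ and rectilinear distances, a nearly linear algorithm in fixed dimension was given by Kalcsics et al. [7]. Berger et al. [3] treated all $R\geq 0$ and all polyhedral norms, with running time $O((dn+d^{4.5}m^2)\log^{O(m^2)}n)$ for a unit ball with $2m$ facets. In fixed dimension, the prune-and-search algorithm of Zemel [15] also applies and takes $O(mn)$ time; Ogryczak and Tamir [11] used it for the closely related rectilinear $k$-centrum problem. So the dependence on $n$ is linear for each fixed norm, and what remains open is the dependence on the norm. We know of no earlier lower bound for the problem beyond the size of the input.

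The usual method for lower bounds, due to Ben-Or [2], counts connected components. Our problem leads to convex polyhedra, which have only one. For membership in a polyhedron in $\mathbb R^D$ with $N$ faces, Yao and Rivest [14] proved that linear decision trees need depth $\Omega(\log N)$. For computation trees, Grigoriev, Karpinski and Vorobjov [6] obtained $\Omega(\log N/\log\log N)$, provided that $N>D^{\Omega(D)}$. Grigoriev [5] obtained $\Omega(\log N)$, even for trees that may err, when $N$ is at least the number of facets raised to the power $\Omega(D)$. The polyhedra we need have $D=\Theta(dn)$ and $N=F^{\Theta(n)}$, where $F$ is the number of faces of the unit ball. Both conditions fail as $n$ grows.

In this paper we prove the bound $\Omega(\log N)$ for error-free computation trees with no condition on the polyhedron. We deduce that, for $R>0$, computing an optimal center takes $\Omega(n\log F)$ steps under every polyhedral norm, even if the algorithm is designed for that norm and does not report the cost. For some norms this is $\Omega(dn\log(m/d))$. We then treat arbitrary approximation factors and the case $R=0$. Finally, we give an algorithm showing that, in fixed dimension and for $n$ large compared with $m$, the price of the norm is $\Theta(\log m)$ per demand region.

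## 2 Problem definition

Let $d\ge2$, and let $P\subset\mathbb R^d$ be a full-dimensional polytope with $P=-P$. Suppose $P$ has $2m$ facets and $F$ nonempty faces, including $P$ itself. Let $H=-H$ be the set of its $2m$ facet normals, scaled so that $P=\{x\mid h^Tx\le1,\ h\in H\}$. The norm with unit ball $P$ is $\rho(x)=\max_{h\in H}h^Tx$. Given points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, the *single facility location problem* (SFLP) is to find a center $c\in\mathbb R^d$ minimizing

$$f(c)=\sum_{i=1}^n\big(\rho(x_i-c)-R\big)_+ ,\tag{1}$$

where $(t)_+=\max\{0,t\}$. A center is *$\alpha$-approximate* if $f(c)\le\alpha\min f$.

A *computation tree* is a finite rooted tree in which each step does one of the following:

- evaluates an arbitrary real affine function of the input;
- applies $+,-,\times$ or $/$ to two earlier values;
- branches three ways on the sign of an earlier value;
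- writes an earlier value as one coordinate of the output or, in a decision problem, accepts or rejects.

No input may cause a division by zero. Since affine functions have unit cost, we can substitute affine functions of new variables for the input without changing the number of steps.

An *algorithm* is a probability distribution on countably many trees, each of which is correct on every input. Its *running time* is the supremum over all inputs of the expected number of steps. This covers deterministic and zero-error randomized algorithms. In our lower bounds the input consists of $x_1,\dots,x_n$ only, and the trees may depend arbitrarily on $n$, $P$ and $R$. In particular, preprocessing the norm is free.

The proof has three parts. First, a few fixed demand regions force an algorithm for the SFLP to detect the boundary of a polyhedron with many faces. Second, we show that the Euclidean distances to the set of inputs following one short computation satisfy a polynomial equation of bounded degree. Third, we show that the faces of the polyhedron give distinct roots of these equations.

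## 3 A two-dimensional case

We first illustrate the argument for a polygon $P$ and $R=1$. Full proofs follow in Sect. 4.

The disks centered at two opposite vertices $v$ and $-v$ of $P$ meet only in the origin. Add three disks at each of the points $\xi_1,\dots,\xi_N$. If all $\xi_i$ lie in $P$, the origin is the only center of cost zero. If one $\xi_i$ moves slightly out of $P$ while the others stay in the interior, its three disks outweigh the two fixed ones, and the origin is no longer optimal. Hence the output reveals when $(\xi_1,\dots,\xi_N)$ leaves the polytope $P^N$.

For a regular polygon one could now count components as in [2], because a circle slightly smaller than the circumcircle meets $P$ in $2m$ arcs. For a general polygon no such simple curve is at hand. We look at the squared Euclidean distance to $P$ instead. This function is piecewise polynomial, with one piece for the interior, one for each edge and one for each vertex. The squared distance to $P^N$ therefore has $(4m+1)^N$ different pieces, and a nonzero polynomial vanishing on its graph has at least that degree. We will see that a tree of depth $T$ yields such a polynomial of degree $2^{O(T)}$. This gives $T=\Omega(N\log m)$.

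## 4 Lower bounds for polyhedral norms

### 4.1 Notation and definitions

Throughout this section, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and we put $\inf\emptyset=\infty$. For a polyhedron $Q$, let $F(Q)$ be the number of its nonempty faces, including $Q$. Note that $F(Q\times Q')=F(Q)F(Q')$.

**Definition 1** A set $W\subseteq\mathbb R^D$ is *$k$-simple* if
$$W=\{x\mid g(x,w)=0\text{ for some }w\in\mathbb R^b\},$$
where $b\le k$ and $g$ is a nonnegative polynomial of degree at most four that depends on $x$ only through at most $k$ linear forms.

**Definition 2** A real number $z$ is a *local value* of $W$ at $p\in\mathbb R^D$ if there is a bounded open set $U$ with
$$z=\inf_{x\in W\cap\overline U}|p-x|^2<\inf_{x\in W\cap\partial U}|p-x|^2 .\tag{2}$$

The *leaf set* of a leaf of a computation tree is the set of inputs reaching that leaf. A tree has at most $3^t$ leaves of depth at most $t$.

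### 4.2 Observations

The first observation is that the leaf set of a leaf of depth at most $t$ is $2t$-simple. As in [2], introduce a variable and an equation of degree at most two for each value computed on the path. Express a test outcome $y>0$ by $yw=1$ and $w=w'^2$ with two new variables, and $y<0$ similarly. An outcome $y=0$ is already an equation. Let $g$ be the sum of the squares of all these equations.

The second observation is that a leaf set of positive Lebesgue measure is open. We follow its path, assuming inductively that the inputs reaching the current node form an open set. All values computed so far are continuous rational functions on this set. A strict test outcome cuts out an open subset. An outcome $y=0$ holds on a set of positive measure, so $y$ vanishes identically and the test removes nothing.

The third observation is that a $k$-simple set has at most $7^{2k}$ connected components. Indeed, after a linear change of coordinates $g$ involves at most $2k$ variables, and by Milnor [10] the real zero set of a quartic in $2k$ variables has at most $4\cdot7^{2k-1}$ components.

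The next lemma is the core of the argument. For algebraic varieties, polynomials of this kind are known as offset or Euclidean distance polynomials, see Ottaviani and Sodomaco [12]. Perturbation by high even powers is a standard device of the critical point method, see Basu et al. [1].

**Lemma 1** *For every $k$-simple set $W\subseteq\mathbb R^D$ there is a nonzero polynomial $\Delta(p,z)$ of degree at most $E=(k+1)30^k$ such that $\Delta(p,z)=0$ whenever $z$ is a local value of $W$ at $p$.*

*Proof* Choose orthonormal coordinates $x=(x',x'')$ with $x'\in\mathbb R^a$ and $a\le k$, such that $g$ depends only on $(x',w)$. For $\varepsilon,\lambda>0$ let
$$\theta(x,w)=|p-x|^2+\lambda g(x',w)+\varepsilon\sum_{j=1}^b w_j^6 .$$
At a critical point of $\theta$ with critical value $z$ we have $x''=p''$ and
$$p'=x'+\frac\lambda2\nabla_{x'}g,\qquad z=\frac{\lambda^2}4|\nabla_{x'}g|^2+\lambda g+\varepsilon\sum_jw_j^6,\tag{3}$$
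$$w_j^5=-\frac{\lambda}{6\varepsilon}\frac{\partial g}{\partial w_j},\qquad j=1,\dots,b.\tag{4}$$

Substituting (3) into a polynomial in $(p',z)$ of degree at most $E$ gives a polynomial in $(x',w)$ of degree at most $6E$. The right-hand sides of (4) have degree at most three. Hence, modulo the ideal generated by (4), the result is a combination of monomials of degree at most $6E$ in which each $w_j$ has exponent at most four. The number of such monomials is at most
$$5^b\binom{6E+a}{a}\le30^k\binom{E+a}a<\binom{E+a+1}{a+1}.$$
The last number is the dimension of the space of polynomials in $(p',z)$ of degree at most $E$. So some nonzero polynomial $\Delta_{\varepsilon,\lambda}$ in this space is mapped into the ideal. For every $p$, it vanishes at $(p,z)$ whenever $z$ is a critical value of $\theta$.

Scale $\Delta_{\varepsilon,\lambda}$ so that its coefficient vector has length one. Let $\Delta_\varepsilon$ be a limit point of $\Delta_{\varepsilon,\lambda}$ as $\lambda\to\infty$, and let $\Delta$ be a limit point of $\Delta_\varepsilon$ as $\varepsilon\to0$. Then $\Delta$ is nonzero and has degree at most $E$.

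Now let $p$, $z$ and $U$ satisfy (2). For a compact set $C$, let $\theta_C(\varepsilon,\lambda)$ be the minimum of $\theta$ on $C\times\mathbb R^b$. Since $g\ge0$ and $\sum_jw_j^6$ has compact sublevel sets, the minimum exists, and as $\lambda\to\infty$ it increases to
$$\theta_C(\varepsilon)=\inf\Big\{|p-x|^2+\varepsilon\sum_jw_j^6\ \Big|\ x\in C,\ g(x',w)=0\Big\}.$$
As $\varepsilon\to0$, this quantity decreases to $\inf_{x\in W\cap C}|p-x|^2$.

By (2), for every small $\varepsilon$ and all sufficiently large $\lambda$ we thus have $\theta_{\overline U}(\varepsilon,\lambda)<\theta_{\partial U}(\varepsilon,\lambda)$. The first minimum is then attained in the open set $U\times\mathbb R^b$, so it is a critical value. Hence $\Delta_{\varepsilon,\lambda}(p,\theta_{\overline U}(\varepsilon,\lambda))=0$. Passing to the two limits gives $\Delta(p,z)=0$. $\square$

We now use these polynomials to count faces. Let $\mathcal G$ be a nonempty family of faces of a polyhedron. A *random point of $\mathcal G$* is obtained by choosing $\Gamma\in\mathcal G$ uniformly and then choosing a point of $\Gamma$ from a fixed distribution that has a density on the affine hull $\operatorname{aff}\Gamma$.

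**Lemma 2** *Let $Q\subseteq\mathbb R^D$ be a full-dimensional polyhedron, let $y$ be a random point of a family $\mathcal G$ of its faces, and let $r>0$. Suppose that for every $\delta>0$ there is a family of at most $L$ sets, each $k$-simple, such that with probability at least $1/4$ some member $W$ satisfies*
$$\operatorname{dist}(y,W\cap Q)<\delta\quad\text{and}\quad\operatorname{dist}(y,W\cap\partial Q)>r.\tag{5}$$
*Then $|\mathcal G|\le4L(k+1)30^k$.*

*Proof* For each $\delta$, multiply the polynomials of Lemma 1 over the family and normalize the coefficient vector. Along some sequence $\delta_j\to0$, these products converge to a nonzero polynomial $\Delta$ of degree at most $LE$. Let $Y$ be the set of points $y\in Q$ for which the event in the lemma occurs for infinitely many $j$. The set $Y$ has probability at least $1/4$.

Let $y\in Y$, let $\nu$ lie in the outer normal cone of $Q$ at $y$, and put $p=y+\nu$. Then
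$$|p-x|^2\ge|\nu|^2+|x-y|^2\qquad\text{for all }x\in Q.$$
Let $U$ be the set of interior points of $Q$ at distance less than $r$ from $y$. Suppose $W$ satisfies (5) with $\delta=\delta_j<r$. Every point of $W\cap\partial U$ is at distance $r$ from $y$, so the right-hand infimum in (2) is at least $|\nu|^2+r^2$. The left-hand infimum lies between $|\nu|^2$ and $(|\nu|+\delta_j)^2$. For large $j$ it is therefore a local value. In the limit we obtain
$$\Delta(y+\nu,|\nu|^2)=0.\tag{6}$$

For at least $|\mathcal G|/4$ faces $\Gamma$, the set $Y\cap\Gamma$ has positive measure in $\operatorname{aff}\Gamma$. The normal cone of $\Gamma$ is full-dimensional in the orthogonal complement of $\operatorname{aff}\Gamma$. So for such a face the points $y+\nu$, with $y\in Y\cap\Gamma$ and $\nu$ in this cone, form a set of positive measure in $\mathbb R^D$.

Let $q_\Gamma$ be the polynomial $q_\Gamma(p)=\operatorname{dist}(p,\operatorname{aff}\Gamma)^2$. By (6), $\Delta(p,q_\Gamma(p))$ vanishes on a set of positive measure, hence identically. Different faces have different affine hulls. Thus $\Delta$, viewed as a polynomial in $z$ over the integral domain $\mathbb R[p]$, has at least $|\mathcal G|/4$ roots, and $|\mathcal G|/4\le LE$. $\square$

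**Lemma 3** *Let $Q_1,\dots,Q_s\subseteq\mathbb R^D$ be full-dimensional polyhedra with disjoint interiors. Suppose that each tree of an algorithm accepts all their interior points and rejects inputs arbitrarily close to each of their boundary points. Then the running time $T$ of the algorithm satisfies $\sum_iF(Q_i)\le2^{O(T)}$.*

*Proof* Call a leaf set *good* if it is open and its leaf accepts and has depth at most $2T$. A good set contains no boundary point of any $Q_i$. Consider a random interior point of the polyhedra whose distribution has a density. By averaging, some tree takes at most $T$ expected steps on it. By Markov's inequality and the second observation, the point lies in a good set of this tree with probability at least $1/2$.

Fix $i$, and let $y$ be a random point of the family of all faces of $Q_i$. Given $\delta$, choose the input uniformly among the interior points of $Q_i$ at distance less than $\delta$ from $y$. The good sets of the resulting tree satisfy the hypothesis of Lemma 2 with $L\le3^{2T}$ and $k\le4T$. Hence $F(Q_i)\le2^{O(T)}$.

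Next, choose $i$ uniformly, and choose the input uniformly from a ball inside $Q_i$. The good sets of the resulting tree meet at least $s/2$ of the interiors. Each of their components meets at most one interior. The third observation gives $s\le2^{O(T)}$. $\square$

Restricting the input to the affine hull of a polyhedron and applying Lemma 3 with $s=1$, we obtain the bound announced in the introduction.

**Theorem 1** *Every algorithm testing membership in a polyhedron with $N$ nonempty faces has running time $\Omega(\log N)$.*

### 4.3 Demand regions of positive radius

Let $R>0$. Replacing $\rho$ by $\rho/R$ only rescales the problem, so in the proofs we assume $R=1$. Exact algorithms are the case $\alpha=1$ of the next theorem.

**Theorem 2** *Let $R>0$, $\alpha\ge1$ and $n\ge5\alpha$. Under every polyhedral norm, an algorithm returning an $\alpha$-approximate center for the SFLP has running time $\Omega((n/\alpha)\log F)$.*

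*Proof* Put $K=\lfloor2\alpha\rfloor+1$ and $N=\lfloor(n-2)/K\rfloor$, so that $N\ge n/(10\alpha)$. Let $v$ be a vertex of $P$. For $\xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{dN}$, take the instance consisting of $v$, $-v$ and $K$ copies of each $\xi_i$, with all remaining points at the origin. Run the algorithm and accept if it returns $c=0$. Since writing the output already takes $d$ steps, this increases the running time by at most a constant factor.

If $\xi\in P^N$, then $f(0)=0$, so the returned center $c$ has cost zero. Hence $v-c$ and $v+c$ lie in $P$. Since $v$ is a vertex, $c=0$, and $\xi$ is accepted.

Now suppose $\rho(\xi_i)=1$ for one index $i$ and $\rho(\xi_j)<1$ for all others. Such points are dense in the boundary of $P^N$. Replace $\xi_i$ by $(1+\delta)\xi_i$ for a small $\delta>0$. In the new instance $f(0)=K\delta$. At the center $\delta\xi_i$ only $v$ and $-v$ can contribute, so $f(\delta\xi_i)\le2\delta$. As $K>2\alpha$, this input is rejected.

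Lemma 3 now shows that the running time is $\Omega(\log F(P^N))=\Omega(N\log F)$. $\square$

For even $d$ and $m$ a multiple of $d$, the product of $d/2$ regular $(4m/d)$-gons has $2m$ facets and $(8m/d+1)^{d/2}$ faces. This shows that the $dn$ term in the running time of [3] has to carry a factor that grows with $m$.

**Corollary 1** *Let $d$ be even and $m$ a multiple of $d$. There is a norm on $\mathbb R^d$ with $2m$ facets under which, for all $R>0$ and $n\ge5$, solving the SFLP exactly takes time $\Omega(dn\log(8m/d+1))$.*

The bound of Theorem 2 deteriorates as $\alpha$ grows. Our next bound does not. It uses only that an algorithm with a finite approximation factor must find a common point of the disks when there is one. The algorithm may return anything when there is none, so Lemma 3 no longer applies, and we use Lemma 2 directly.

**Theorem 3** *Let $R>0$ and $n\ge4$. Under every polyhedral norm, an algorithm that returns a center of cost zero whenever one exists has running time $\Omega(n\log(1+m/d))$.*

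*Proof* The polytope $P$ has $d$ edges with linearly independent directions, and no $h\in H$ is orthogonal to all of them. So there is an edge $[v-u,v+u]$ such that
$$H^+=\{h\in H\mid h^Tu>0\}$$
has at least $m/d$ elements. Changing the sign of $u$ if necessary, we assume that some coordinate of $u$, say the $l$th, is positive. If $v-c$ and $v+c$ lie in $P$, then both lie in this edge. Hence, in any instance containing $v$ and $-v$, every center of cost zero is a multiple of $u$.

Put $N=\lfloor(n-2)/2\rfloor$, $P^+=\{x\mid h^Tx\le1,\ h\in H^+\}$ and $Q=(P^+)^N$. Let $\mathcal G$ be the family of products $\Gamma_1\times\dots\times\Gamma_N$ in which each factor is $P^+$ or a facet of $P^+$. Then $|\mathcal G|\ge(1+m/d)^N$.

Fix a closed ball in the interior of $P$. For each $h\in H^+$, fix a closed $(d-1)$-dimensional ball in the relative interior of the facet of $P$ with normal $h$. The uniform distributions on products of these balls define a random point $y$ of $\mathcal G$, which always lies in $P^N$. On the balls, all inequalities $h^Tx\le1$ with $h\notin H^+$ are strict. By compactness, there is $r>0$ such that every point of $Q$ within distance $2r$ of a possible value of $y$ lies in $P^N$.

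Let $0<\eta\le1$ and $\bar u=(u,\dots,u)\in\mathbb R^{dN}$. For $\xi,\zeta\in\mathbb R^{dN}$, let $X(\xi,\zeta)$ be the instance consisting of
$$v,\quad -v,\quad \xi_i+\eta u,\quad-\zeta_i-\eta u\qquad(i=1,\dots,N),$$
with one more copy of $v$ if $n$ is odd. We claim that the returned center $c$ has the following properties.

(a) If $\xi\in\partial Q\cap P^N$ and $\zeta+2\eta\bar u\in P^N$, then $c_l>0$.

(b) If $\zeta\in\partial Q\cap P^N$ and $\xi+2\eta\bar u\in P^N$, then $c_l<0$.

In case (a), the center $\eta u$ has cost zero. So $c$ has cost zero and $c=tu$ for some $t$. Since $\xi\in\partial Q$, we have $h^T\xi_i=1$ for some $i$ and some $h\in H^+$. The inequality $h^T(\xi_i+\eta u-tu)\le1$ gives $t\ge\eta$, which proves (a). Case (b) is symmetric, with the center $-\eta u$.

Let $y'$ be an independent copy of $y$, and consider the random instance $X(y-2\eta\bar u,\,y'-2\eta\bar u)$. If $T$ is the running time, some tree stops on this instance within $2T$ steps with probability at least $1/2$. Append to this tree a test of the sign of $c_l$. At least one of the two events

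- the tree stops within $2T+1$ steps and $c_l\le0$,
- the tree stops within $2T+1$ steps and $c_l\ge0$

has probability at least $1/4$. Assume it is the first. Otherwise we exchange the roles of $\xi$ and $\zeta$ and use (b).

Fix a value of $y'$ for which the conditional probability is at least $1/4$, and fix $\zeta=y'-2\eta\bar u$. We are left with a tree whose input is $\xi$. Consider its leaf sets $W$ of depth at most $2T+1$ with $c_l\le0$. By (a), none of them meets $\partial Q\cap P^N$, so $\operatorname{dist}(y,W\cap\partial Q)>r$ always holds. With probability at least $1/4$, one of them contains the point $y-2\eta\bar u$, which lies in $Q$.

Since $\eta$ can be arbitrarily small, Lemma 2 applies and gives $(1+m/d)^N\le2^{O(T)}$. $\square$

The positive radius is essential in Theorem 3. For fixed $d$ and $\varepsilon>0$, every norm is within a factor $1+\varepsilon$ of a polyhedral norm with a bounded number of facets. For $R=0$, applying Zemel's algorithm to that norm gives a $(1+\varepsilon)$-approximate center in $O(n)$ steps, whatever $m$ is.

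### 4.4 Demand points

For exact solutions, the bound of Theorem 2 extends to the classical 1-median problem.

**Theorem 4** *Let $R=0$, and let $n\ge6d$ be even. Under every polyhedral norm, an algorithm returning an optimal center for the SFLP has running time $\Omega(n\log F)$.*

*Proof* For $h\in H$, let $C_h=\{x\mid\rho(x)=h^Tx\}$ be the cone over the corresponding facet. A *wall* is an intersection $C_h\cap C_{h'}$ of dimension $d-1$, and we call $\pm(h-h')$ its *jumps*. The jumps are the edge vectors of the polytope $\operatorname{conv}H$, so they span $\mathbb R^d$.

Choose a basis $e_1,\dots,e_d$ of jumps whose determinant has the smallest absolute value. By Cramer's rule, in the expansion $e=\sum_j\lambda_je_j$ of any jump, every nonzero coefficient satisfies $|\lambda_j|\ge1$.

Let $w_j$ be a relative interior point of a wall with jump $e_j$. Exactly two elements of $H$ attain the maximum defining $\rho(w_j)$. Hence, for $c$ near the origin,
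$$\rho(w_j-c)+\rho(-w_j-c)=2\rho(w_j)+|e_j^Tc|.$$

Put $N=\lfloor(n-2d)/4\rfloor\ge n/12$. For $\xi_1,\zeta_1,\dots,\xi_N,\zeta_N\in\mathbb R^d$, take the instance consisting of $\pm w_1,\dots,\pm w_d$, two copies of each $\xi_i$ and two copies of each $-\zeta_i$. If two points remain, put them at $\pm w_0$, where $w_0$ is interior to some cone $C_h$. Their joint contribution is constant near the origin. Accept if the algorithm returns $c=0$.

If each $\xi_i$ is interior to $C_{h_i}$ and each $\zeta_i$ is interior to $C_{h_i'}$, then near the origin
$$f(c)=f(0)+\sum_{j=1}^d|e_j^Tc|+2\sum_{i=1}^N(h_i'-h_i)^Tc.\tag{7}$$

Consider the polyhedra $\prod_{i=1}^N(C_{h_i}\times C_{h_i})$ for $(h_1,\dots,h_N)\in H^N$. Their interiors are disjoint. In each interior the last sum in (7) vanishes. By convexity the origin is then the unique optimum, and the input is accepted.

The points at which one of the $2N$ vectors is in the relative interior of a wall, while the others are interior to their cones, are dense in the boundary of such a polyhedron. Move that vector slightly across the wall. The last term of (7) becomes $2e^Tc$ for a jump $e=\sum_j\lambda_je_j$. Choose $j$ with $|\lambda_j|\ge1$. For a small $\delta>0$, define $c$ by $e_j^Tc=-\delta\operatorname{sign}\lambda_j$ and $e_{j'}^Tc=0$ for $j'\ne j$. Then $f(c)-f(0)=\delta-2\delta|\lambda_j|<0$, so the input is rejected.

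Thus Lemma 3 applies. The total number of faces of our polyhedra is $\big(\sum_{h\in H}F(C_h)^2\big)^N$. This is at least $F^N$, because every proper face of $P$ spans a face of some $C_h$, and the apex is a further face. $\square$

The parity assumption cannot be dropped. Let $n$ be odd and $\rho=\|\cdot\|_1+\sigma/n$, where $\sigma\le\|\cdot\|_1$ is any polyhedral norm. Moving from the coordinatewise median $c^0$ to a point $c$ increases the total $\ell_1$-distance by at least $\|c-c^0\|_1$, and it decreases the rest of the objective by at most $\sigma(c-c^0)$. So $c^0$ is optimal and can be found in $O(dn)$ steps, although $\rho$ can have arbitrarily many facets.

## 5 A matching algorithm in fixed dimension

In this section $d$ is fixed, constants may depend on $d$, and $H$ and $R$ are part of the input. We work on the real RAM and use three known deterministic algorithms.

- **Minimization** (Zemel [15]). Suppose a function on $\mathbb R^d$ is bounded below and is given as a sum of maxima of affine functions. A minimizer can be found in time linear in the total number of affine functions.
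- **Partitions** (Matoušek [8]). For $2\le s\le\sqrt n$, a set of $n$ points in $\mathbb R^{d+1}$ can be divided in $O(n\log s)$ time into $O(s)$ groups of $O(n/s)$ points with the following property. Each group lies in a relatively open simplex, possibly of lower dimension, and every hyperplane meets without containing only $O(s^{1-1/(d+1)})$ of these simplices.
- **Cuttings** (Chazelle [4]). Given a collection of hyperplanes in a space of dimension at most $d$, one can cover the space in linear time by $O(1)$ possibly unbounded simplices, the interior of each meeting at most half of the hyperplanes.

We combine the multidimensional search of Megiddo [9] with the replacement of groups of points by their centroids. The latter idea was used for exact optimization by Park and Klabjan [13].

The function $\varphi(x)=(\rho(x)-R)_+$ is the maximum of $2m+1$ affine *pieces*. Let $\mathcal A$ be the list of the $M=m(2m+1)$ differences of two pieces, and put $s=M^{2d+2}$. Assume for now that $n\ge s^2$.

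Compute a partition of the distinct points $(x_i,i)\in\mathbb R^{d+1}$, and intersect its simplices with an open box containing all these points. Each group then lies in a relatively open polytope with $O(1)$ vertices. We call the projections of these vertices to $\mathbb R^d$ the *corners* of the group. A group is *split at $c$* if, for some $a\in\mathcal A$, the values $a(w-c)$ at its corners $w$ include both a positive and a negative number. For every $c$, the number of points in split groups is
$$O\big(M\cdot s^{1-1/(d+1)}\cdot n/s\big)=O(n/M).$$

Let $\bar x_S$ be the centroid of the data points in a group $S$. For a set $J$ of groups, define
$$f_J(c)=\sum_{S\in J}\sum_{x\in S}\varphi(x-c)+\sum_{S\notin J}|S|\,\varphi(\bar x_S-c).$$

**Lemma 4** *If $J$ is the set of groups split at $c^0$, then $f_J=f$ in a neighborhood of $c^0$, and $f_J$ is given by $O(n/m+ms)$ affine functions.*

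*Proof* Let $S\notin J$. For each $a\in\mathcal A$, the sign of $a(x-c^0)$ is the same for all $x\in S\cup\{\bar x_S\}$, since each of these points is a convex combination of the corners with positive weights. So the same pieces of $\varphi$ are maximal at all the points $x-c^0$. It follows that $\sum_{x\in S}\varphi(x-c^0)=|S|\varphi(\bar x_S-c^0)$. It also follows that, for $c$ near $c^0$, the difference $\varphi(x-c)-\varphi(x-c^0)$ is the same for all these $x$. This proves the first claim. The second holds because $f_J$ has $O(n/M+s)$ terms with $2m+1$ pieces each. $\square$

**Theorem 5** *For fixed $d$, every $R\ge0$ and every polyhedral norm given by its $2m$ facets, an optimal center for the SFLP can be found deterministically in $O(n\log m+m^{8d+9})$ time.*

*Proof* If $n<s^2$, Zemel's algorithm takes $O(mn)=O(m^{8d+9})$ time. Otherwise, compute the groups and their centroids in $O(n\log m)$ time. We show how to minimize $f$ on an affine subspace $A$ by recursion on $j=\dim A$. The case $j=0$ is trivial. Let $A^*$ be the set of minimizers on $A$, which is nonempty, compact and convex.

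We first describe a *side test* for a hyperplane $B$ of $A$. Recursively find a minimizer $c^0$ of $f$ on $B$, and determine the groups split at $c^0$ in $O(sM)$ time. By Lemma 4, the directional derivative $f'(c^0;\cdot)$ is a sum of maxima of $O(n/m+ms)$ linear functions in total. Let $B_0$ be the linear space parallel to $B$, and let $\nu$ be a normal vector of $B$ within $A$. The derivative is Lipschitz and is nonnegative on $B_0$, so it is bounded below on $B_0+\nu$ and on $B_0-\nu$. Minimize it on both sets by Zemel's algorithm.

If both minima are nonnegative, then $c^0\in A^*$ and we return $c^0$. Otherwise we have found a side of $B$ containing a point of cost less than $\min_Bf$. By convexity, $A^*$ lies strictly on that side.

Now consider the $O(sM)$ affine functions $c\mapsto a(w-c)$, where $a\in\mathcal A$ and $w$ is a corner. Those that are not constant on $A$ define hyperplanes of $A$. Compute a cutting for these hyperplanes, and apply the side test to the $O(1)$ hyperplanes bounding its simplices. Unless a test returns a minimizer, we find a simplex whose interior contains $A^*$. Every function whose hyperplane misses this interior has a known constant sign on $A^*$. Repeat with the remaining hyperplanes, of which there are at most half as many.

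After $O(\log m)$ rounds, all the functions have known constant signs on $A^*$. Thus the set $J$ of split groups is known and is the same at all points of $A^*$. By Lemma 4, the convex functions $f$ and $f_J$ agree on a neighborhood of $A^*$, so they have the same minimizers on $A$. One more call of Zemel's algorithm, applied to $f_J$, finds one.

The time $T_j$ in dimension $j$ satisfies $T_j=O(\log m)\,(T_{j-1}+n/m+sM)$. Hence
$$T_d=O\big((n/m+sM)\log^dm\big)=O(n+m^{8d+9}).\qquad\square$$

The algorithm handles real numbers only through arithmetic operations and comparisons, so for each $n$, $P$ and $R$ it unfolds into a computation tree. Since $F\ge2m$ and $(1+m/d)^d>m$, Theorems 3, 4 and 5 give the following.

**Corollary 2** *Fix $d\ge2$. Under every polyhedral norm on $\mathbb R^d$ with $2m$ facets and for all $n\ge m^{8d+9}$, the complexity of each of the following tasks is $\Theta(n\log m)$, with constants depending only on $d$:*

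1. *solving the SFLP exactly, for any $R>0$;*
2. *approximating it within any given finite factor, for any $R>0$;*
3. *solving it exactly for $R=0$, if $n$ is even.*
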